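\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\DeclareMathOperator{\sign}{sign}
\begin{document}

\begin{center}
{\LARGE A short barrier proof for the non-overshooting 2-sliding mode}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\emph{Abstract:} A short proof is given for the theorem of Wang and Mao on a 2-sliding mode with two successive subsystems. The disturbance is measurable and bounded, solutions are taken in Filippov's sense, and the gains of the second subsystem are selected from the original inequalities whenever that subsystem is activated. From every initial state, the error never changes sign, reaches the linear sliding law in finite time, and decays exponentially with constants that depend on the initial state and the gains. One differential inequality for the braking margin replaces the zone-by-zone calculation of trajectories and switching times. It also covers solutions that cross the sliding line before they slide, which the original proof omits, and it allows smaller gains.

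\bigskip
\textbf{Nomenclature}

\begin{tabular}{ll}
$e_1,\ e_2$ & error and its derivative\\
$d,\ L_d$ & disturbance and its bound\\
$k_c,\ e_{2c}$ & gain and approach speed of the first subsystem\\
$e_{1c}$ & half-width of the strip in which the second subsystem acts\\
$k_1,\ k_2,\ k_{2M}$ & gains of the second subsystem, and design limit for $k_2$\\
$t_c$ & activation time of the second subsystem\\
$\sigma$ & sliding function $e_2+k_1e_1$\\
$B$ & braking margin $2(k_2-L_d)e_1-e_2^2$
\end{tabular}

\section{Introduction}

This paper concerns the stabilization of a disturbed double integrator when the error is not allowed to change sign. The requirement arises whenever the target is also a physical boundary, as in a landing.

Several non-overshooting designs are available. In [2], strict-feedback systems are made to track a reference from below, and the overshoot caused by disturbances is made small by the choice of gains. In [3], homogeneous feedback gives finite-time non-overshooting stabilizers. In [4], a quasi-continuous law rejects bounded disturbances without overshoot when the initial error is nonzero.

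In [1], Wang and Mao combine two relay laws. The first brings the error into a strip, and the second drives it to zero along a line. Their main result, [1, Theorem 3.1], gives gain conditions for convergence without overshoot from any initial state. Its proof divides the plane into zones, represents the error and the sliding function by parabolas, and compares their vertices and roots. It takes some seventy numbered formulas and five figures. We know of no other proof.

The proof given here rests on one observation. Between the sliding line and the braking parabola, the braking margin satisfies $\dot B\ge-k_1B$, both on and off the line. The error therefore lies between two positive decaying exponentials, and it is unnecessary to determine when sliding starts or whether it is interrupted.

The tools are known. Inequalities $\dot B\ge-\gamma B$ and barriers built from braking distances are standard in safety control [5]. Sliding mode control of a double integrator under state constraints is studied in [6]. The closest argument we know is in [7], where a different barrier protects the reaching phase of a controller with a state-dependent gain. The related ratio $e_2^2/|e_1|$ is estimated in [4]. The braking condition at the activation time, and the treatment of the first subsystem, come from [1]. No result of [1]--[7] is assumed below.

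Relative to [1], the contributions are: 1) a proof that computes no switching time and uses one invariant set for all zones; 2) a treatment of the solutions that cross the sliding line or temporarily leave the strip; 3) weaker sufficient gain conditions, obtained with no further argument.

\section{Problem description and analysis}

\emph{2.1 System and gain conditions}

The system of [1] is
\begin{equation}\label{sys}
\dot e_1=e_2,\qquad
\dot e_2=\begin{cases}
-k_c\sign\left[e_2+e_{2c}\sign(e_1)\right]+d(t),&|e_1|>e_{1c},\\
-k_2\sign\left[e_2+k_1e_1\right]+d(t),&|e_1|\le e_{1c},
\end{cases}
\end{equation}
where $d$ is measurable, $|d(t)|\le L_d$, and
\begin{equation}\label{par}
k_c>L_d,\qquad 0<e_{1c}<k_{2M}-L_d,\qquad e_{1c}<e_{2c}\le\sqrt{(k_{2M}-L_d)e_{1c}}.
\end{equation}
A bounded stochastic disturbance is treated one sample path at a time.

The second subsystem is \emph{activated} at $t_c=0$ if the initial state is in the strip $|e_1|\le e_{1c}$, and at any time $t_c$ at which the solution arrives at the strip from outside. Put $p=|e_1(t_c)|$ and $q=|e_2(t_c)|$. At each activation, the gains are selected according to conditions (19) and (20) of [1]:
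\begin{equation}\label{k1}
\begin{array}{lll}
\text{(a)}&0<k_1<q/p,&\text{if }e_1(t_c)e_2(t_c)<0\text{ and }p<q;\\
\text{(b)}&k_1>q/p,&\text{if }e_1(t_c)e_2(t_c)<0\text{ and }p\ge q;\\
\text{(c)}&k_1>0,&\text{if }e_1(t_c)e_2(t_c)\ge0;
\end{array}
\end{equation}
\begin{equation}\label{k2}
k_2-L_d>\begin{cases}
\max\left\{k_1q,\ \dfrac{q^2}{2p}\right\},&\text{in case (a)},\\[3mm]
\max\left\{k_1q,\ \dfrac{k_1^2}{3}\left(p+\sqrt{p^2+3(q/k_1)^2}\right)\right\},&\text{in cases (b) and (c)}.
\end{cases}
\end{equation}

\emph{2.2 Solutions}

A solution is a concatenation of Filippov solutions, with the gains held constant from one activation to the next. Thus it is locally absolutely continuous and satisfies \eqref{sys} almost everywhere (a.e.), with $\sign(0)=[-1,1]$ and with convex combinations of the two laws allowed on $|e_1|=e_{1c}$. For fixed gains, the right side is measurable and has linear growth, so Filippov solutions exist for all time [8, \S7]. Theorem 3.1 shows that at most two pieces have to be joined. Uniqueness is not needed.

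\section{Robust non-overshooting 2-sliding mode}

\textbf{Theorem 3.1} (\emph{Wang and Mao} [1])\textbf{:} Let $d$ be measurable with $|d|\le L_d$, let \eqref{par} hold, and let the gains satisfy \eqref{k1} and \eqref{k2} at each activation. Then the following hold for every initial state and every solution of \eqref{sys}.

(i) \emph{Global exponential convergence.} There are one or two activations, and the solution stays in the strip after the last one. From some finite time on, $\sigma=0$, that is, $\dot e_1=-k_1e_1$. Hence $e_1$ and $e_2$ tend to zero exponentially with rate $k_1$.

(ii) \emph{No overshoot.} For all $t>0$, $e_1(t)$ has the sign of $e_1(0)$ if $e_1(0)\ne0$, and the sign of $e_2(0)$ if $e_1(0)=0\ne e_2(0)$. A solution starting at the origin stays there.

(iii) \emph{Stability.} For each fixed pair $k_1>0$, $k_2>L_d$, the origin is locally exponentially stable, uniformly in $d$.

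(iv) \emph{Bounded gain.} If the solution arrives at the strip with the assigned speed $|e_2(t_c)|=e_{2c}$, then \eqref{k1} and \eqref{k2} can be met with $k_2\le k_{2M}$.

The Appendix contains the proof. $\blacksquare$

\bigskip
\textbf{Remark 3.1} (\emph{Relation to the wording in} [1])\textbf{:}

1) The theorem in [1] uses ``globally exponentially stable'' for the attainment of the linear law from any initial state. This is (i), which (iii) supplements. A bound $\|e(t)\|\le M\mathrm e^{-\lambda t}\|e(0)\|$ with $M,\lambda>0$ independent of the initial state is false. Indeed, fix $t$ with $M\mathrm e^{-\lambda t}<1/2$ and start at $(R,0)$. For large $R$ we have $e_1(t)\ge R-(k_c+L_d)t^2/2>R/2$.

2) In [1], $e_1(t_c)$ and $e_2(t_c)$ are the initial values of the second subsystem, and a temporary exit from the strip is not discussed. The gains must be selected again on return, as Example 4.2 shows.

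3) The limit $k_{2M}$ is checked in [1] under the hypothesis of (iv). It cannot be met for all initial states: from $(e_{1c},-v)$ with $v>\sqrt{2(k_{2M}+L_d)e_{1c}}$, no gain $k_2\le k_{2M}$ stops the error before zero.

\bigskip
\textbf{Remark 3.2} (\emph{Smaller gains})\textbf{:} The proof of (i)--(iii) uses \eqref{k2} only to obtain $k_2>L_d$, the inequality $B>0$ in case (a), and the last inequality of \eqref{reach} in cases (b) and (c). So (i)--(iii) remain true if \eqref{k2} is weakened to
\[
k_2-L_d>\frac{q^2}{2p}\ \text{ in (a)},\qquad
k_2-L_d>\frac{k_1^2}{4}\left(p+\sqrt{p^2+4(q/k_1)^2}\right)\ \text{ in (b) and (c)}.
\]

\section{Examples on non-overshooting sliding mode}

Two examples, solved exactly, show the behavior that a proof has to allow for.

\textbf{Example 4.1} (\emph{Crossing the sliding line})\textbf{:} Take $L_d=1.6$, $d\equiv-1.6$, $k_c=2$, $e_{1c}=2$, $e_{2c}=3$, $k_{2M}=7$, and the initial state $(9/8,0)$. The gains $k_1=1$, $k_2=2.4$ are admissible, since $k_2-L_d=0.8>3/4$.

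Initially $\dot e_2=-4$, and the line $\sigma=0$ is reached at $t=1/4$, at the point $(1,-1)$. Near this point $\dot\sigma\le0.8+e_2<0$, so the solution crosses the line. With $\tau=t-1/4$, we then have $\sigma=-0.2\tau+0.4\tau^2$, and sliding starts only at $\tau=1/2$, at $(0.6,-0.6)$. The proof in [1] concludes that sliding starts at the first zero of $\sigma$, so it does not cover this solution. The theorem itself is unaffected: $B=0.6$ throughout the excursion.

\bigskip
\textbf{Example 4.2} (\emph{Returning to the strip})\textbf{:} Take $L_d=0$, $k_c=1$, $e_{1c}=1$, $e_{2c}=2$, $k_{2M}=4$, and the initial state $(1,1)$. The gains $k_1=0.1$, $k_2=0.2$ are admissible at $t=0$. The solution leaves the strip and returns at $t=2$, at the point $(1,-1)$. If the old gains were kept, then $\sigma<0$ and $e_1=1-\tau+0.1\tau^2$ for $\tau=t-2\in[0,2]$, which gives the overshoot $e_1(4)=-0.6$.

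\section{Non-overshooting control for uncertain systems}

The tracking result [1, Theorem 5.1] follows by substitution. Consider
\[
\dot x_1=x_2,\qquad \dot x_2=h(t)+u(t)-\delta(t),
\]
where $h$ is known and $\delta$ is measurable. Let the reference $x_d$ have a locally absolutely continuous derivative, and suppose $|\delta|+|\ddot x_d|\le L_d$.

\textbf{Corollary 5.1} (\emph{Tracking})\textbf{:} Put $e_1=x_d-x_1$, $e_2=\dot x_d-x_2$, and
\[
u=\begin{cases}
k_c\sign\left[e_2+e_{2c}\sign(e_1)\right]-h,&|e_1|>e_{1c},\\
k_2\sign\left[e_2+k_1e_1\right]-h,&|e_1|\le e_{1c},
\end{cases}
\]
with parameters as in Theorem 3.1. Then the tracking errors satisfy (i)--(iv).

The Appendix contains the proof. $\blacksquare$

\section{Conclusions}

The non-overshooting theorem of [1] has been derived from the invariance of the region between the sliding line and the braking parabola. The gain conditions serve only to bring the solution into this region. The argument applies to every bounded measurable disturbance, provided the gains are selected at each activation. The smoothed $\tanh$ variant in [1] is a different system, and no claim is made about it here.

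\bigskip
\noindent\textbf{Appendix}

\medskip
\emph{Proof of Theorem 3.1:}

\emph{Outline.} Part A treats the first subsystem. Part B shows that every solution starting away from the origin enters an invariant set without overshoot and tends to zero. Part C gives stability, sliding and the gain bound.

\emph{Conventions.} Write $x=e_1$, $y=e_2$, $k=k_1$, $c=e_{1c}$ and $a=k_2-L_d>0$. Differential relations are meant a.e. We use two elementary facts about a locally absolutely continuous function $f$. First, $\dot f=0$ a.e.\ on each level set of $f$. Second, if $\dot f\le-\eta\le0$ wherever $f>0$, then $f(t)\le\max\{0,f(s)-\eta(t-s)\}$ for $t\ge s$.

Near $(c,0)$ both laws in \eqref{sys} give $\dot y<0$. So a solution at $(c,y)$ with $y\le0$ moves at once into $x<c$. Also, the set of times with $x=c$ has measure zero, since a.e.\ on it we would have $y=0$ and $\dot y=0$. The same holds at $x=-c$. In the strip we therefore have
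\begin{equation}\label{law}
\dot y\le-a\ \text{ where }\sigma>0,\qquad
\dot y\ge a\ \text{ where }\sigma<0,\qquad
\dot y=-ky\ \text{ where }\sigma=0.
\end{equation}

The system and the gain conditions are invariant under $(x,y,d)\mapsto(-x,-y,-d)$. We may thus assume $x(0)>0$, or $x(0)=0<y(0)$. The origin is covered in Part C.

\medskip
\textbf{A. Reachability of the strip}

While $x>c$, the quantity $|y+e_{2c}|$ decreases at rate at least $k_c-L_d$ until it vanishes, and then stays zero. If $x>c$ held forever, we would eventually have $\dot x=-e_{2c}$, a contradiction. So the solution reaches $x=c$ in finite time, necessarily with $y\le0$.

\medskip
\textbf{B. Non-overshooting convergence in the strip}

Define
\[
B=2ax-y^2,\qquad \Omega=\{x\le c,\ \ \sigma\le0<B\}.
\]
In $\Omega$ we have $x>0$ and $y\le-kx<0$.

\emph{1) A solution in $\Omega$ stays there and tends to zero.} Let the state be in $\Omega$ at time $s$, and let $[s,T)$ be the maximal interval on which $B>0$ and $y<0$. On it $x$ is positive and decreasing, so \eqref{law} applies. Wherever $\sigma>0$ we have $\dot\sigma\le-a+ky<0$. Hence $\sigma\le0$ throughout, that is, $\dot x\le-kx$. Moreover, by \eqref{law},
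\[
\dot B=2y(a-\dot y)\ \begin{cases}
\ge0,&\text{where }\sigma<0,\\
=-2akx+2ky^2=-kB+ky^2,&\text{where }\sigma=0.
\end{cases}
\]
In both cases $\dot B\ge-kB$. Integration gives
\begin{equation}\label{squeeze}
0<B(s)\,\mathrm e^{-k(t-s)}\le B(t)\le2a\,x(t)\le2a\,x(s)\,\mathrm e^{-k(t-s)}.
\end{equation}
If $T$ were finite, we would get $B(T)>0$ and $y(T)\le-kx(T)<0$, contrary to maximality. So $T=\infty$, and $y^2<2ax\to0$.

\emph{2) The gains lead to $\Omega$.} Let $(x_0,y_0)$ be the state at an activation time $t_c$, with $x_0>0$ or $x_0=0<y_0$. In case (a), conditions \eqref{k1} and \eqref{k2} give $\sigma<0<B$, so the state is already in $\Omega$.

In cases (b) and (c), condition \eqref{k1} gives $\sigma(t_c)>0$. By \eqref{k2}, $a$ exceeds the larger root of the polynomial $3z^2-2k^2x_0z-k^2y_0^2$, so
\[
x_0+\frac{y_0^2}{2a}<\frac{3a}{2k^2}.
\]
Let $T\ge t_c$ be the supremum of the times up to which $\sigma>0$ and $x\le c$. Before $T$ we have $\frac{d}{dt}(\mathrm e^{kt}x)=\mathrm e^{kt}\sigma>0$ and $\dot y\le-a$. Thus, for finite $t\in(t_c,T]$ and $\tau=t-t_c$,
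\begin{equation}\label{reach}
0<x(t)\le x_0+y_0\tau-\tfrac12a\tau^2\le x_0+\frac{y_0^2}{2a}<\frac{2a}{k^2}.
\end{equation}
This forces $T<\infty$. If $\sigma(T)=0$, then $B=x(2a-k^2x)>0$ at time $T$, and the state is in $\Omega$. Otherwise $x(T)=c$ and $y(T)>0$, since $y(T)\le0$ would let the solution continue in the strip with $\sigma>0$. The solution then exits into $x>c$. This can happen only if $y_0>0$, because $y(T)\le y_0$.

\emph{3) Combination.} If the solution starts in $x>c$ or exits there, Part A produces an activation with $y_0\le0$, after which no exit is possible. So the solution enters $\Omega$ after one or two activations. By \eqref{reach} and \eqref{squeeze}, $x(t)>0$ for all $t>0$, and $(x,y)\to0$.

\medskip
\textbf{C. Stability, sliding and bounded gain}

Consider the norm $V=|\sigma|+k|x|$, and put $r=\min\{a/(3k),\,kc\}$. While $V<r$, the state is in the strip, and $|y|$ and $|\sigma|$ are both at most $V<a/(3k)$. By \eqref{law},
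\begin{equation}\label{slide}
\frac{d|\sigma|}{dt}\le-a+k|y|\le-\frac{2a}{3}\le-2k|\sigma|\qquad\text{where }\sigma\ne0.
\end{equation}
The inequality $\frac{d}{dt}|\sigma|\le-2k|\sigma|$ also holds a.e.\ where $\sigma=0$. Since $\dot x=\sigma-kx$, we have $\frac{d}{dt}|x|\le|\sigma|-k|x|$, and therefore $\dot V\le-kV$.

So the set $V<r$ is invariant, and $V$ decays exponentially in it. This proves (iii), and shows that a solution starting at the origin stays there. Every other solution enters $V<r$ by Part B. By \eqref{slide}, $\sigma$ then reaches zero in finite time and remains zero. This completes (i) and (ii).

Under the hypothesis of (iv), we have $p=c<e_{2c}=q$ and the velocity points inward, so case (a) applies. Both terms in the maximum in \eqref{k2} are less than $q^2/p$, which is at most $k_{2M}-L_d$ by \eqref{par}. Hence $k_2=k_{2M}$ is admissible. $\blacksquare$

\bigskip
\emph{Proof of Corollary 5.1:}

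The errors satisfy $\dot e_1=e_2$ and $\dot e_2=-h-u+\ddot x_d+\delta$. With the given $u$, this is \eqref{sys} with $d=\ddot x_d+\delta$, and Theorem 3.1 applies. $\blacksquare$

\end{document}
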